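# The Power and the Limit of Batched Queries in Bandit Learning With Switching Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge server that holds one of $K$ models can pay the cloud to evaluate all of them. Shi, Lin and Jiao proved that such queries cannot remove the $T^{2/3}$ regret caused by switching costs, and they reached $\sqrt T$ by holding a second arm. Their query covers a single time-slot. We determine how far the one-arm regret can be lowered when a query of price $\beta$ covers the last $w$ slots. For oblivious losses in $[0,1]$, unit switching cost, $\beta\ge1$, $2\le K\le T$ and $1\le w\le T$, the minimax regret is, up to factors polylogarithmic in $T$,

$$\min\left\{K^{1/3}T^{2/3},\ \Big(\frac{\beta T^2}{w}\Big)^{1/3}+\Big(\frac{\beta^2T^3}{w}\Big)^{1/5}+\big(\beta\min\{\beta,K\}\big)^{1/4}\sqrt T\right\}.$$

At unit price, batches of $\sqrt T$ slots give $O(\sqrt{T\ln K})$ regret with a single arm, and polynomially shorter batches rule out this rate. At higher prices the exponent $3/5$ appears. We prove its necessity with an adversary that hides the best arm among sparse decoys.

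## KEYWORDS

Bandit learning, switching costs, costly feedback, minimax regret

## 1 INTRODUCTION

Consider an edge server that answers inference requests with one of $K$ machine-learning models. Replacing the model requires a download, which is a switching cost. The server sees the loss of its own model, and it can send data to the cloud to learn the losses of the others. This paper asks how much the server gains if one upload may carry the data of many time-slots.

The two extremes are well understood. With free full feedback, the regret is $O(\sqrt{T\ln K})$ despite the switching cost [9]. With bandit feedback only, it is $\tilde\Theta(K^{1/3}T^{2/3})$ [1, 6], and Gan [8] recently found the exact logarithmic factor. Fixed feedback graphs have also been classified [3].

Shi, Lin and Jiao [14] put a price on full feedback. They showed that a player who holds one arm still suffers $\tilde\Theta(T^{2/3})$ regret at any fixed price, whereas a player who holds two arms can achieve $O(\sqrt T)$. Cheng, Zhou and Ji [5] then found the minimax regret under a budget of extra observations. These works, like label-efficient prediction [4] and bandits with paid observations [13], account for feedback slot by slot. Charging for each upload instead raises two questions.

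First, a batch is stale when it is evaluated. A player who queries every $h$ slots and ignores her own losses pays order $\sqrt{hT}$ for the staleness, as in prediction with delay [15]. She also pays $T/h$ for the queries, and the sum is again at least of order $T^{2/3}$. *Can stale batches and bandit feedback, each of which gives $T^{2/3}$ alone, give $\sqrt T$ together?*

Second, when queries are expensive, the player can afford to upload only a sample of the batches. The adversary can make this sample misleading by correlating the losses within each batch. *What is the best regret for a given price and batch size?*

We answer the first question positively. We answer the second up to logarithmic factors, for unit switching cost and every price $\beta\ge1$. Theorem 3.1 is the lower bound, and Theorems 4.2 and 4.3 are the upper bounds. To our knowledge, the minimax regret in this model was previously known only for $w=1$.

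The lower bound uses the multi-scale random walk of [6], with the independent noise added in [14]. The new ingredient is a set of decoys, which are rare periods in which an ordinary arm is slightly better than the rest. Decoys mislead the queries, but the player can also profit from them. We choose their size and frequency so that this profit cannot pay for identifying the best arm.

The upper bound starts from an idea of [14]: reacting quickly inside an episode can pay for the variance of the updates across episodes. Related cancellations appear in [2, 8, 10]. The algorithm of [14] reacts by watching two arms simultaneously. We obtain the required gain with one arm and occasional one-slot probes. For expensive queries, we add a multilevel estimator and a routine that imitates exponential weights without knowing the weights.

## 2 PROBLEM FORMULATION

### 2.1 Bandit Learning With Switching Costs and Batched Queries

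An oblivious adversary fixes losses $l_k(t)\in[0,1]$ for arms $k=1,\dots,K$ and slots $t=1,\dots,T$. In slot $t$ the player pulls one arm $k_t$, and she incurs and observes $l_{k_t}(t)$. She may then make a *query*, which reveals $l_k(s)$ for all arms $k$ and all slots $s$ with $t-w<s\le t$.

Let $N$ be the number of slots with $k_t\ne k_{t-1}$, counting $t=1$. Let $Q$ be the number of queries. The total cost is

$$\mathrm{Cost}=\sum_{t=1}^T l_{k_t}(t)+N+\beta Q .$$

Throughout, $2\le K\le T$, $1\le w\le T$ and $\beta\ge1$, and the player knows these parameters. The case $w=1$ is the one-arm model of [14] with $\beta_1=1$ and $\beta_2=\beta$.

### 2.2 An Example From Edge Computing

The server keeps its $w$ most recent labelled requests in a buffer. A query uploads the buffer, and the cloud runs every model on it. The price $\beta$ is the cost of this exchange, measured in model downloads. Since $\beta$ and $w$ are separate parameters, the price may depend on the buffer size in any way.

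### 2.3 Performance Metric

As in [14], the benchmark pays for one download. The regret of an algorithm $\pi$ and the minimax regret are

$$R^\pi=\sup_l\Big\{\mathbb E[\mathrm{Cost}]-\min_k\sum_t l_k(t)-1\Big\},\qquad R^*=\inf_\pi R^\pi .$$

We write $\Lambda=\lceil\log_2T\rceil+1$ and

$$B=K^{1/3}T^{2/3},\quad A=\Big(\frac{\beta T^2}w\Big)^{1/3},\quad F=\Big(\frac{\beta^2T^3}w\Big)^{1/5},\quad S=\sqrt{\beta T},\quad H=(\beta K)^{1/4}\sqrt T .$$

The rate in the abstract is then

$$\Phi=\min\big\{B,\ A+F+\min\{S,H\}\big\}.$$

We will use $B\le T$ and the identities

$$F^5=A^3S^2,\qquad H^4=\beta B^3,\qquad \frac{H^4}{F^5}=\frac{Kw}{\beta T},\qquad \frac{S^4}{H^4}=\frac\beta K. \tag{1}$$

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of $\Lambda$.

## 3 THE LIMIT OF BATCHED QUERIES

### 3.1 A Lower Bound on the Regret

**Theorem 3.1.** *In the model of Sec. 2.1, $R^*=\Omega(\Phi/\Lambda^{3/2})$.*

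Theorem 4.3 will show that $R^*=O(\Lambda^3\Phi)$. Four special cases illustrate the rate.

(i) When $w=1$, $\Phi$ has order $\min\{K,\beta\}^{1/3}T^{2/3}$. This is the rate found in [14], up to logarithms.

(ii) When $\beta=1$, $\Phi$ has order $T^{2/3}w^{-1/3}+\sqrt T$. Larger batches help until $w=\sqrt T$.

(iii) When $w=T$, $\Phi$ has order $\min\{B,S,H\}$. Queries remain useful up to a price of order $K^{1/3}T^{2/3}$, compared with order $K$ for $w=1$.

(iv) When $K=2$, $w=\sqrt T$ and $\beta=T^{1/4}$, the term $F=T^{3/5}$ dominates. The terms $A$ and $H$ have orders $T^{7/12}$ and $T^{9/16}$.

### 3.2 Lower Bound Analysis

We use three adversaries, all built from the same block.

#### 3.2.1 Frames

A *frame* is an interval of slots, renumbered $1,\dots,h$, with a vector of *bonuses* $b\in[0,1/4]^K$. Let $\mathrm{par}(t)$ be $t$ with its lowest nonzero binary digit cleared. The losses in the frame are

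$$l_k(t)=\tfrac12+G(t)+\gamma_k(t)-b_k,\qquad G(t)=G(\mathrm{par}(t))+g(t),\quad G(0)=0 .$$

All $g(t)$ and $\gamma_k(t)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma=1/(16\Lambda)$. Different frames use independent noise. Slots outside the frames are *blank*, meaning that every loss is $1/2$ and every bonus is $0$.

By [6, Lemma 2], each $G(t)$ is a sum of at most $\Lambda$ increments, and each slot lies in at most $\Lambda$ of the intervals $(\mathrm{par}(t),t]$.

The actual adversary clips the losses to $[0,1]$. Since $G(t)+\gamma_k(t)$ has variance at most $1/(128\Lambda)$, the Gaussian tail bound shows that clipping moves each loss by at most $e^{-4\Lambda}$ in expectation. It therefore changes the expected regret by less than $1$. A player who sees unclipped losses can clip them herself, so we may work with the unclipped ones.

Let $b_k(t)$ be the bonus of arm $k$ in slot $t$. For every $R\ge R^\pi+2$, every distribution of the bonuses and every arm $k$, we obtain

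$$\mathbb E\sum_t\big(b_k(t)-b_{k_t}(t)\big)+\mathbb E[N+\beta Q]\le R. \tag{2}$$

To compare two distributions we use the KL divergence and the triangular discrimination $\Delta(P,P')=\int (dP-dP')^2/(dP+dP')$. For any event $E$, Cauchy–Schwarz gives $(P'(E)-P(E))^2\le\Delta\cdot(P(E)+P'(E))$. Hence

$$P'(E)-P(E)\le\min\big\{\sqrt{2\Delta},\ \Delta+\sqrt{2\Delta P(E)}\big\}. \tag{3}$$

Put $\Gamma=\Lambda/\sigma^2=256\Lambda^3$.

**Lemma 3.2.** *Consider a frame, possibly followed by blank slots, and fix the past and the player's random seed. Let $P$ and $P'$ be the laws of her observations in these slots under the bonuses $b$ and $b+ae_k$. Let $N_k$ be the number of maximal runs of arm $k$ in the frame, and let $\mathcal T$ be the set of frame slots revealed by queries. Then*

$$\mathrm{KL}(P\|P')\le\Gamma a^2\,\mathbb E_P\Big[N_k+\tfrac12\sum_{t\in\mathcal T}\big(1+K\mathbf 1\{k_t=k\}\big)\Big], \tag{4}$$

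$$\Delta(P,P')\le2\Gamma a^2\,\mathbb E_P[N_k]+4P(\text{a query is made in these slots}). \tag{5}$$

Appendix A contains the proof. Both bounds involve the player's behavior under $P$ only. This will matter when the bonus is rare.

#### 3.2.2 Two adversaries without decoys

The first adversary gives one arm a small bonus throughout the horizon, as in [14]. The second gives it a larger bonus in a single frame, which is short enough to fall between two queries.

**Lemma 3.3.** *Every algorithm satisfies* (a) $R^\pi+2=\Omega(\min\{B,A\}/\Lambda)$ *and* (b) $R^\pi+2=\Omega(\min\{B,S,H\}/\Lambda^{3/2})$.

The proof is in Appendix B.

#### 3.2.3 The Sparse Decoy adversary

To obtain the term $F$, we hide the advantage of the best arm in the *frequency* of its bonuses.

**Algorithm 1: The Sparse Decoy adversary** (parameters $h\ge w$, $a$, $\alpha$, $\delta$)

1. Choose $k^*$ uniformly from the $K$ arms.
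2. Lay out $V=\lfloor T/(2h)\rfloor$ frames of length $h$, each followed by $h$ blank slots.
3. Independently for each frame and arm $k$, set $b_k=a$ with probability $\alpha+\delta\mathbf 1\{k=k^*\}$, and set $b_k=0$ otherwise.

The blank slots ensure that a query reaches only one frame. We take $a^2$ close to $K/\beta$. Intuitively, testing every arm in a frame by switching then costs as much as one query. A single estimate therefore controls both what the player learns and what she earns from the decoys.

**Lemma 3.4.** *There is an absolute constant $C_0$ with the following property. If $\beta\ge C_0K$, $H\le\min\{B,F\}$ and $F\le S$, then every algorithm satisfies $R^\pi+2=\Omega(\min\{B,F\}/\Lambda^{3/2})$.*

The proof is in Appendix C.

#### 3.2.4 Proof of Theorem 3.1

First, $R^\pi\ge1/2$. To see this, give loss $1$ in the first slot to all arms except a random one, and set all other losses to zero. Hence $R^\pi\ge(R^\pi+2)/5$.

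Given Lemma 3.3, it remains to prove the conclusion of Lemma 3.4 without its hypotheses. If $F\le A$, Lemma 3.3(a) suffices. Otherwise $F<S$ by (1). If now $\min\{B,F\}\le H$ or $\beta<C_0K$, then (1) gives $\min\{B,F\}=O(\min\{B,S,H\})$, and Lemma 3.3(b) suffices. In the remaining case Lemma 3.4 applies. ∎

## 4 THE POWER OF BATCHED QUERIES

Our algorithms work in episodes of $h\le w$ slots and maintain a distribution $p$ over the arms, initially uniform. Within an episode, $L_k$ denotes the total loss of arm $k$. The *mix loss* is

$$\mathcal M_\eta(L)=-\frac1\eta\ln\sum_kp_ke^{-\eta L_k}.$$

It is concave and increasing in $L$. Suppose that after episode $u$ we multiply $p_k$ by $e^{-\eta\hat L_k[u]}$ and renormalize. Telescoping then gives

$$\sum_u\mathcal M_\eta(\hat L[u])\le\sum_u\hat L_k[u]+\frac{\ln K}\eta\qquad\text{for every }k. \tag{6}$$

In most slots the player pulls her *current arm*. A *probe* is a slot in which she instead pulls an arm chosen for information.

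One kind of probe *compares $i$ with $k$*. The player tosses a fair sign $s$, and pulls $i$ if $s=1$ and $k$ otherwise. She outputs $s$ with probability equal to the observed loss, and $-s$ otherwise. The output has mean $l_i(t)-l_k(t)$.

### 4.1 The Tilted Pair (TP) Algorithm

**Idea 1: Tilt between two arms using the sine of a counter.** Holding an arm drawn from $p$ loses more than the mix loss, by an amount governed by the variance of $L$. To recover this amount, we draw two arms and lean towards the one that probes suggest is better. Profiting from a trend at little risk is familiar under full information [11]. Here the probes are few and noisy. We use the sine because its expectation obeys an exact linear recursion.

**Algorithm 2: Tilt** (arms $i,i'$, parameters $\lambda,\rho$, and $U$ uniform on $[0,1]$)

1. Draw $\nu$ uniformly from $(0,\lambda]$. Choose $\theta\in[0,\pi/2]$ with $\rho\sin\theta=\nu(1-\rho+\rho\cos\theta)$. Set a counter $n$ to $0$.
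2. In each slot, the current arm is $i'$ if $U\le(1+\sin\theta n)/2$, and $i$ otherwise.
3. Independently with probability $\rho$, use the slot to compare $i$ with $i'$, and add the output to $n$.

Define

$$\psi(z)=\min\{\lambda z^2,1/\lambda\},\qquad \Psi(L)=\sum_{i,k}p_ip_k\,\psi(L_i-L_k).$$

**Lemma 4.1.** *If $\lambda+2\lambda^2h\le\rho\le1/2$, the expected total loss of the current arm of Tilt over $h$ slots is at most*

$$\tfrac12(L_i+L_{i'})-\tfrac1{28}\psi(L_i-L_{i'})+\lambda h.$$

The proof is in Appendix D. Now set

$$R_0=\max\Big\{\sqrt{\beta T\ln K},\ \Big(\frac{\beta T^2\ln K}w\Big)^{1/3}\Big\},\quad\lambda=\frac{R_0}T,\quad h=\min\{w,\lfloor1/\lambda\rfloor\},\quad\phi=\frac{T\ln K}{R_0^2}\le 1 .$$

**Algorithm 3: TP**

1. If $R_0>T/6$, pull one arm throughout. Otherwise draw $U$ once, and draw $i,i'$ independently from $p$.
2. In each episode, run Tilt on $i,i'$ with $\rho=3\lambda$.
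3. After each episode except the last, make a query with probability $\phi$. After a query, multiply each $p_k$ by $e^{-\lambda L_k/14}$, renormalize, and redraw $i,i'$.

**Theorem 4.2.** *In the model of Sec. 2.1, $R^{\mathrm{TP}}\le33R_0$. In particular, $R^{\mathrm{TP}}=O(\sqrt{T\ln K})$ when $\beta=1$ and $w\ge\sqrt T$.*

*Proof.* The case $R_0>T/6$ is trivial. Otherwise, given the earlier query decisions, $p$ is fixed and $(i,i')$ has law $p\times p$. Since $\lambda h\le1$, we have $\Psi(L)=2\lambda\mathrm{Var}_p(L)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives

$$\langle p,L\rangle-\Psi(L)/28\le\mathcal M_{\lambda/14}(L).$$

Let $\hat L=L/\phi$ after a query and $\hat L=0$ otherwise, with a fictitious coin for the last episode. For $\eta=\lambda\phi/14$, we have $\mathbb E\mathcal M_\eta(\hat L)=\mathcal M_{\lambda/14}(L)$. By Lemma 4.1 and (6), the expected loss of the current arm exceeds that of the best arm by at most $\ln K/\eta+\lambda T=15R_0$.

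Each probe adds at most one unit of loss and three switches, including one when the counter is reset. Probes therefore cost at most $4\rho T=12R_0$ in expectation. Each query costs at most $\beta+1\le2\beta$, including the redraw. Queries therefore cost at most $2\beta\phi T(1/w+2\lambda)\le6R_0$. ∎

### 4.2 The Tilted Pair With Scanning (TPS) Algorithm

TP does not go below $S=\sqrt{\beta T}$. To do so, the player must let the time between queries exceed the regret. An arm of small weight can then pull far ahead unnoticed, so she has to probe all arms.

In this subsection $R=A+F+H$, and we assume $R<\min\{B,S\}$. Put $\tau=\beta T/R$ and $h=\min\{w,\lfloor\tau\rfloor\}$. We have $\tau>R$ because $R<S$, and $\tau\le T$ because $\beta=H^4/B^3\le R$. Let $\phi=4^{-J}$ be the largest power of $1/4$ not exceeding $h/\tau$, and set

$$\lambda=\frac1{\phi R},\qquad m=10\Lambda,\qquad\eta=\frac1{2^{16}\Lambda^2R},\qquad\zeta=8\eta .$$

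**Idea 2: Measure large differences by probes and small ones by queries.** We estimate the differences $r_k=L_i-L_k$ from a reference arm $i$, as [14] does. Every arm receives a coarse test, and fewer arms receive finer ones. The tests are combined by the randomized telescoping sum of Rhee and Glynn [12]. A threshold removes their noise when $r_k$ is small.

**Algorithm 4: Scan** (reference arm $i$)

1. For $j=0,\dots,J$, let $s_j=2^j/\lambda$ and $K_j=\lceil4^j\phi K\rceil$. Let $\mathcal K_j$ be the first $K_j$ arms of one uniformly random permutation.
2. Create a task $(j,k)$ for each $j$ with $s_j<h$ and each $k\in\mathcal K_j$. Independently assign each slot to at most one task, choosing $(j,k)$ with probability $\rho_j=4mh/s_j^2$. That task compares $i$ with $k$.
3. Let $\tilde r_{j,k}$ be the sum of the task's outputs divided by $\rho_j$. Let $y_{j,k}=\tilde r_{j,k}\mathbf 1\{|\tilde r_{j,k}|>2s_j\}$. If $s_j\ge h$, let $y_{j,k}=0$.
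4. Draw $q\sim\mathrm{Bernoulli}(\phi)$. If $q=1$, make a query, and use the revealed losses to simulate an independent copy $y'_k$ of the level-$0$ statistic for every arm $k$.
5. Return
$$\hat r_k=y_{J,k}+\sum_{j<J}\frac K{K_j}\mathbf 1\{k\in\mathcal K_j\}(y_{j,k}-y_{j+1,k})+\frac q\phi(r_k-y'_k).$$

**Idea 3: Imitate exponential weights by rejection sampling.** An episode can be longer than $R$, so the player must also follow a new leader within it. Normalizing noisy weights would introduce a bias. We avoid it by rejection sampling from independent unbiased copies, in the manner of the Bernoulli race of Dughmi et al. [7].

**Algorithm 5: Race** ($n$ experts with losses $l_k(t)$, prior $\tilde p$, parameters $\zeta,\rho'$)

1. Keep $m+1$ weight vectors $W^0,\dots,W^m$, all initially $\tilde p$.
2. In slot $t$, draw an expert $a_t$ uniformly and independent $\mathrm{Bernoulli}(\rho')$ bits $I_t^0,\dots,I_t^m$. If some bit is $1$, probe $a_t$ and multiply each $W^c_{a_t}$ by $1-I^c_tx_t/\rho'$, where $x_t=1-e^{-\zeta nl_{a_t}(t)}$.
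3. At the start and after each probe, select the expert to follow. Let $Z^0=\sum_kW_k^0$, and try $c=1,\dots,m$ in turn. Trial $c$ selects $k$ with probability $W_k^c/(4Z^0)$ if these numbers sum to at most $1$, and otherwise selects nothing. Follow the first expert selected, or expert $1$ if there is none.

**Algorithm 6: TPS** (one episode)

1. Draw $i,i'$ independently from $p$, and draw $U$.
2. Run Scan with reference $i$, and Tilt on $i,i'$ with $\rho=\lambda+2\lambda^2h$.
3. Run Race on $n=K+1$ experts with $\rho'=m^2n\tau/R^2$. Arm $k$ has prior $p_k/2$, and the current arm of Tilt has prior $1/2$. Outside the probes, pull the arm that Race follows.
4. Multiply each $p_k$ by $e^{\eta\hat r_k}$ and renormalize.

The three routines use independent randomness. Scan has priority over Tilt, and Tilt has priority over Race. When a routine probes in a slot, the routines of lower priority treat all losses in that slot as zero.

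### 4.3 Regret Analysis

**Theorem 4.3.** *In the model of Sec. 2.1, $R^*=O(\Lambda^3\Phi)$.*

We first bound the loss inside an episode, then the effect of estimation, and finally the cost of probes and queries.

#### 4.3.1 Inside an episode

**Lemma 4.4.** *Let $n\le2T$ and $\max\{4mn\zeta,\,16m^2n\zeta^2h\}\le\rho'\le1$. For fixed expert losses with totals $L_k$, the expert followed by Race has expected total loss at most*

$$-\frac1\zeta\ln\sum_k\tilde p_ke^{-\zeta L_k}+\Big(n\zeta+\frac1T\Big)h .$$

Including Tilt among the experts lets us add the gains of the two routines.

**Lemma 4.5.** *Assume the hypotheses of Lemmas 4.1 and 4.4, and let $\zeta\le\lambda$. Run Tilt and Race as in TPS, without Scan. The expected loss outside the probes is at most*

$$\mathcal M_{\zeta/4}(L)-\frac{\Psi(L)}{56}+\Big(\lambda+n\zeta+\frac1T\Big)h .$$

These lemmas are proved in Appendices E and F.

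#### 4.3.2 Across episodes

**Lemma 4.6.** *The task probabilities of Scan sum to $O(\Lambda^2(1+K\phi)\lambda^2h)$. If this sum is at most $1$, then for each reference arm the errors $\xi_k=\hat r_k-r_k$ have mean zero, and*

$$\mathbb E\Big[\frac1{2\eta}\ln\sum_kp_ke^{2\eta\xi_k}\Big]\le\frac1{56}\sum_kp_k\psi(r_k)+\frac2T .$$

The proof is in Appendix G. The update of TPS is the update in (6) with the unbiased estimate $\hat L_k=L_k-\xi_k$. By Cauchy–Schwarz,

$$\mathcal M_\eta(\hat L)\ge\mathcal M_{2\eta}(L)-\frac1{2\eta}\ln\sum_kp_ke^{2\eta\xi_k}.$$

Since $2\eta=\zeta/4$, averaging Lemma 4.6 over $i\sim p$ gives

$$\mathcal M_{\zeta/4}(L)-\Psi(L)/56\le\mathbb E\mathcal M_\eta(\hat L)+2/T. \tag{7}$$

#### 4.3.3 The final regret

*Proof of Theorem 4.3.* Suppose first that $A+F+H\ge\min\{B,S\}$. Then $\Phi\ge\min\{B,\max\{A,S\}\}$. We use either TP or episodic Exp3, whose regret is $O((K\ln K)^{1/3}T^{2/3})$ [1].

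Otherwise $\Phi=R$, and we use TPS. From $\tau/(hR)\le\lambda\le4\tau/(hR)$ and $\tau/h\le2+\tau/w$, we get

$$\frac{K\tau}{R^2}=\frac RT\cdot\frac{H^4}{R^4},\qquad
\lambda\le\frac RT\Big(\frac{8T}{R^2}+\frac{4A^3}{R^3}\Big),\qquad
\frac1h\le\lambda^2h\le\frac RT\Big(\frac{32H^4}{R^4}+\frac{16F^5}{R^5}\Big). \tag{8}$$

All these quantities are $O(R/T)$. Also $K\phi\lambda^2h\le4K\tau/R^2$ and $n\zeta\le K\tau/R^2$. Hence $\rho$, $(m+1)\rho'$ and the task probabilities of Scan sum to $O(\Lambda^3R/T)$. If this sum exceeds $1/2$, then $T=O(\Lambda^3R)$, and pulling one arm throughout suffices. Otherwise all the lemmas apply, because $\zeta\le1/(4R)\le\lambda$ and $\tau\ge\max\{h,R\}$.

Pad the last episode with zero losses, which at most doubles the horizon. Fix an episode and condition on the set of slots probed by Scan, say $P$ of them. This set is independent of $(i,i')$. Zeroing these slots does not increase the mix loss. It lowers $\Psi$ by at most $2P$, since $\psi$ is $2$-Lipschitz. By Lemma 4.5 and (7), the expected loss outside the probes is at most

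$$\mathbb E\mathcal M_\eta(\hat L)+\mathbb E[P]+O(hR/T).$$

Each probe adds at most one unit of loss and two switches. Each episode adds one more switch and an expected query cost of $\beta\phi\le hR/T$. Summing over episodes and using (6) and (8), the regret is at most $\ln K/\eta+O(\Lambda^3R)=O(\Lambda^3R)$. ∎

## 5 CONCLUSION

For a player who holds one arm and pays a unit switching cost, we determined the minimax regret up to logarithmic factors, for all batch sizes, all query prices $\beta\ge1$ and all $K\le T$. The $T^{2/3}$ barrier of [14] depends on queries being short. At unit price, batches of $\sqrt T$ slots match the regret order of free full feedback, and polynomially shorter batches do not. The exact logarithmic factors, a general switching cost, and batched queries for a player who holds several arms are left open.

## A PROOF OF LEMMA 3.2

Add $Y(t)=G(t)-b_{k_t}$ to the record of slot $t$. This can only increase the KL divergence. Put $Y(0)=0$, and let $k_0$ be a dummy arm with bonus $0$. We apply the chain rule to three kinds of observation.

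- Given the past, $Y(t)$ is Gaussian with variance $\sigma^2$ and mean $Y(\mathrm{par}(t))+b_{k_{\mathrm{par}(t)}}-b_{k_t}$. It contributes $a^2/(2\sigma^2)$ if exactly one of $k_t$ and $k_{\mathrm{par}(t)}$ equals $k$, and zero otherwise. In the first case the player enters or leaves arm $k$ during $(\mathrm{par}(t),t]$. There are at most $2\Lambda N_k$ such slots $t$.
- The player's own loss $\frac12+Y(t)+\gamma_{k_t}(t)$ contributes zero.
- An entry $l_j(t)$ with $j\ne k_t$, when first revealed, is Gaussian with variance $\sigma^2$ and mean $\frac12+Y(t)+b_{k_t}-b_j$. It contributes $a^2/(2\sigma^2)$ if $k\in\{j,k_t\}$, and zero otherwise.

Summing these contributions proves (4).

For (5), stop the record just before the first query is answered. Let $f$ and $f'$ be the densities of the stopped record. Only the first kind of observation contributes to its divergence, so

$$\int\frac{(f-f')^2}{f+f'}\le2\int\big(\sqrt f-\sqrt{f'}\big)^2\le2\,\mathrm{KL}(f\|f')\le2\Gamma a^2\,\mathbb E_P[N_k].$$

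Let $E$ be the event that a query is made. Outside $E$, the stopped and full records agree. The contribution of $E$ to $\Delta(P,P')$ is at most $P(E)+P'(E)=\int_E(f+f')$. Finally, $f+f'\le4f+(f-f')^2/(f+f')$ pointwise, which gives (5). ∎

## B PROOF OF LEMMA 3.3

The null instance has no bonuses. On it, (2) gives $\mathbb E_0N\le R$ and $\mathbb E_0Q\le R/\beta$.

**(a)** Let $R=R^\pi+2$ and $a=8R/T$. If $a>1/4$, we are done because $B\le T$. Otherwise use one frame of length $T$, and let instance $k$ have the bonus vector $ae_k$. By (4), the divergences $\mathrm{KL}(P_0\|P_k)$ have average at most

$$D=\Gamma a^2R\Big(\frac1K+\frac w\beta\Big).$$

Average (2) over the instances and apply Pinsker's inequality. This gives

$$R\ge8R\Big(1-\frac1K-\sqrt{D/2}\Big).$$

Hence $D\ge1/4$, which says that $256\,\Gamma R^3(B^{-3}+A^{-3})\ge1$.

**(b)** Let $R=c\min\{B,S,H\}/\Lambda^{3/2}$ for a small constant $c$, and suppose that $R^\pi+2\le R$. Use $V=\lceil256R/\beta\rceil$ frames of length $h=\lfloor T/V\rfloor$, and put $a=8R/h$. We have

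$$\frac{RV}T\le\frac RT+\frac{256R^2}{S^2}=O(c\Lambda^{-3/2}).$$

For small $c$, this gives $V\le T$, $a\le16RV/T\le1/4$ and $\Gamma a^2=O(c^2)$.

Instance $(k,v)$ gives arm $k$ the bonus $a$ in frame $v$ only. It agrees with the null instance before that frame. Apply (5) to frame $v$, and average over $k$, $v$ and the past. The frames contain at most $N+V$ runs in total, so the average of $\Delta$ is at most

$$\frac{2\Gamma a^2(R+V)}{KV}+\frac{4R}{\beta V}\le512\,\Gamma\Big(\frac{R^3}{B^3}+\frac{256R^4}{H^4}\Big)+\Gamma a^2+\frac1{64}\le\frac1{32}.$$

By (3), the player pulls the favored arm in at most a fraction $1/K+1/4\le3/4$ of the favored frame, on average. The left side of (2) therefore averages at least $ah/4=2R$, a contradiction. ∎

## C PROOF OF LEMMA 3.4

Let $R=c\min\{B,F\}/\Lambda^{3/2}$ for a small constant $c$, and suppose that $R^\pi+2\le R$.

### C.1 Parameters

In Algorithm 1, take

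$$h=\max\{w,\lfloor T/R\rfloor\},\qquad a=\sqrt{\frac K{\Gamma\beta}},\qquad\delta=\frac{8R}{aVh},\qquad\alpha=\delta\max\Big\{1,\frac{256\,\delta R}\beta\Big\}.$$

Then $a\le1/4$. By (1) and the hypotheses, $\beta\le H$ and $w=\beta TH^4/(KF^5)\le T/2$. Thus $h\le T/2$, $Vh\ge T/4$ and $V\le R$.

Put $\varepsilon=8KR/(\beta V)$. Using $\delta\le32R/(aT)$, $h\le w+T/R$ and (1), we find

$$\delta\le32\sqrt\Gamma\,\frac{RH^2}{B^3},\qquad\frac{\delta^2R}\beta\le2^{10}\,\Gamma\frac{R^3}{B^3},$$

$$\varepsilon\le32\Big(\frac K\beta+\frac{RH^4}{F^5}\Big),\qquad\Big(\frac{\delta R}\beta\Big)^2\varepsilon\le2^{15}\,\Gamma\Big(\frac{R^4}{S^4}+\frac{R^5}{F^5}\Big).$$

Under the hypotheses, all four right sides are $O(c+1/C_0)$. For small $c$ and large $C_0$, it follows that

$$\delta\le\alpha\le\frac14,\qquad\varepsilon\le1,\qquad\frac\alpha\delta\sqrt\varepsilon\le\frac1{96}. \tag{9}$$

Let $P_k$ be the law of the observations when $k^*=k$. Let $P_0$ be their law when every arm has bonus probability $\alpha$.

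### C.2 Detecting a bonus

Fix any one of these $K+1$ instances, and write $\mathcal C=\mathbb E[N+\beta Q]$. Let $X_{k,v}$ indicate a bonus for arm $k$ in frame $v$. Its mean $\alpha_k$ is at most $2\alpha\le1/2$.

Condition on the seed and on the observations before frame $v$. Let $P^0_{k,v}$ and $P^1_{k,v}$ be the laws of the observations in this frame and its blank slots, given $X_{k,v}=0$ and $X_{k,v}=1$. Put $\Delta_{k,v}=\Delta(P^0_{k,v},P^1_{k,v})$.

Since $\Delta$ is jointly convex, (5) still holds after averaging over the other arms' bonuses. Removing the condition $X_{k,v}=0$ from its right side costs at most a factor $2$. Therefore

$$\sum_{k,v}\mathbb E\Delta_{k,v}\le\frac{4K}\beta(\mathbb EN+V)+8K\,\mathbb EQ\le\frac{8K}\beta(\mathcal C+R). \tag{10}$$

### C.3 Profiting from a bonus

Define the profit $\mathcal G=a\,\mathbb E\sum_v\sum_{t\in\text{frame }v}(X_{k_t,v}-\alpha_{k_t})$, and let $\Delta_v=\sum_k\Delta_{k,v}$. For a slot $t$ of frame $v$, under the same conditioning,

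$$\mathbb E[X_{k_t,v}-\alpha_{k_t}]=\sum_k\alpha_k(1-\alpha_k)\big(P^1_{k,v}(k_t=k)-P^0_{k,v}(k_t=k)\big)\le2\alpha\big(\Delta_v+2\sqrt{\Delta_v}\big).$$

The inequality uses (3), Cauchy–Schwarz and $\sum_kP^0_{k,v}(k_t=k)\le2$.

By (10), the average of $\mathbb E\Delta_v$ over the frames is at most $\varepsilon y$, where $y=(\mathcal C+R)/R\ge1$. Jensen's inequality and (9) now give

$$\mathcal G\le6a\alpha Vh\sqrt\varepsilon\,y=48\,\frac\alpha\delta\sqrt\varepsilon\,(\mathcal C+R)\le\frac{\mathcal C+R}2. \tag{11}$$

### C.4 Final steps

On instance $0$, (2) reads $\mathcal C-\mathcal G\le R$. With (11), this gives $\mathcal C\le3R$.

Given the past, the observations of frame $v$ and its blank slots have law $(1-\alpha)P^0_{k,v}+\alpha P^1_{k,v}$ under $P_0$. Under $P_k$, the weight $\alpha$ becomes $\alpha+\delta$, and this second law dominates $\alpha(P^0_{k,v}+P^1_{k,v})$. The KL divergence from the first law to the second is at most the $\chi^2$ divergence, hence at most $\delta^2\Delta_{k,v}/\alpha$. By the chain rule and (10),

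$$\frac1K\sum_k\mathrm{KL}(P_0\|P_k)\le\frac{32\,\delta^2R}{\alpha\beta}\le\frac18 .$$

Let $f_k$ be the expected fraction of frame slots with $k_t\ne k$ under $P_k$. Pinsker's inequality shows that the average of the $f_k$ is at least $1-1/K-1/4\ge1/4$.

On instance $k$, (2) reads $8Rf_k-\mathcal G+\mathcal C\le R$. With (11), this gives $f_k\le3/16$ for every $k$, a contradiction. ∎

## D PROOF OF LEMMA 4.1

The angle $\theta$ exists because $\rho\sin\theta/(1-\rho+\rho\cos\theta)$ runs continuously from $0$ to $\rho/(1-\rho)\ge\lambda$.

Fix $\nu$, and put $\kappa=\rho(1-\cos\theta)$ and $\mu=\rho\sin\theta=\nu(1-\kappa)$. Then

$$\kappa\le\rho\sin^2\theta\le\lambda^2/\rho\le1/(2h).$$

Hence $(1-\kappa)^h\ge1/2$ and $\nu/2\le\mu\le\lambda$.

Let $z_t=l_i(t)-l_{i'}(t)$ and $Z=\sum_tz_t$. Let $n_t$ be the counter before slot $t$, and let $\omega_t=\mathbb Ee^{\mathrm i\theta n_t}$. The expected loss of the current arm is

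$$\tfrac12(L_i+L_{i'})-\tfrac12\sum_tz_t\operatorname{Im}\omega_t.$$

The counter has independent increments, so $\omega_{t+1}=\omega_t(1-\kappa+\mathrm i\mu z_t)$. Thus $\omega_t=(1-\kappa)^{t-1}u_t$ with $u_t=\prod_{s<t}(1+\mathrm i\nu z_s)$. Taking real parts in the recursion and summing over $t$ gives

$$\begin{aligned}\mu\sum_{t=1}^hz_t\operatorname{Im}\omega_t&=1-\operatorname{Re}\omega_{h+1}-\kappa\sum_{t=1}^h\operatorname{Re}\omega_t\\&=(1-\kappa)^h(1-\operatorname{Re}u_{h+1})+\sum_{t=1}^h\kappa(1-\kappa)^{t-1}(1-\operatorname{Re}u_t).\end{aligned}$$

The coefficients in the last line are nonnegative and sum to $1$.

We have $|1+\mathrm ix-e^{\mathrm ix}|\le x^2/2$ and $|u_t|\le e^{\nu^2h/2}\le2$. Replacing the factors of $u_t$ one at a time shows that it is within $\nu^2h$ of $\exp(\mathrm i\nu\sum_{s<t}z_s)$. The last line is therefore at least $\frac12(1-\cos\nu Z)-\nu^2h$, and

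$$\frac12\sum_tz_t\operatorname{Im}\omega_t\ge\frac{1-\cos\nu Z}{4\lambda}-\lambda h .$$

The average of $1-\cos\nu Z$ over $\nu$ is $1-(\sin x)/x$ with $x=\lambda|Z|$. For $x\le1$, this is at least $x^2/6-x^4/120\ge x^2/7$. For $x\ge1$, it is at least $1-\sin1>1/7$. The lemma follows. ∎

## E PROOF OF LEMMA 4.4

Let $\tilde l_k(t)=nl_k(t)\mathbf 1\{a_t=k\}$. Define the ideal weights $W_k(t)=\tilde p_k\exp(-\zeta\sum_{s<t}\tilde l_k(s))$, their sum $Z(t)$, and the distribution $\pi_t=W(t)/Z(t)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\sum_t\langle\pi_t,\tilde l(t)\rangle\le-\frac1\zeta\ln Z(h+1)+\frac\zeta2\sum_{t,k}\pi_t(k)\,\tilde l_k(t)^2 .$$

Taking expectations and using the concavity of the mix loss gives

$$\mathbb E\sum_t\langle\pi_t,l(t)\rangle\le-\frac1\zeta\ln\sum_k\tilde p_ke^{-\zeta L_k}+n\zeta h.$$

It remains to show that Race follows $\pi_t$ up to an expected total variation distance of $1/T$. Fix $t$ and drop it from the notation.

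**The copies are accurate.** We have $W_k^c=W_kY_k^c$, where

$$Y_k^c=\prod_{s<t}(1+u_s),\qquad u_s=\mathbf 1\{a_s=k\}\frac{x_s(1-I^c_s/\rho')}{1-x_s}.$$

The $u_s$ are independent with mean zero. Since $x_s\le n\zeta\le1/2$, they satisfy $|u_s|\le2n\zeta/\rho'\le1/(2m)$ and $\mathbb Eu_s^2\le4n\zeta^2/\rho'$. In this range, Taylor's theorem gives $(1+u)^{\pm m}\le1\pm mu+4m^2u^2$. Hence

$$\mathbb E(Y^c_k)^{\pm m}\le\exp(16m^2n\zeta^2h/\rho')\le e.$$

By Markov's inequality, $Z/2\le Z^0\le2Z$ except with probability $2en2^{-m}$. Let $Y^c=\max_kY_k^c$ and $\epsilon=\mathbb E[Y^c\mathbf 1\{Y^c>2\}\mid a_1,a_2,\dots]$. The same moment bound gives $\mathbb E\epsilon\le2en2^{-m}$.

**The selection is nearly exact.** Condition on the $a_s$ and on copy $0$, with $Z/2\le Z^0\le2Z$. The trials are now independent and identically distributed, and $\mathbb EW_k^c=W_k$. A trial is valid whenever $Y^c\le2$. It therefore selects $k$ with probability between $(1-\epsilon)s\pi(k)$ and $s\pi(k)$, where $s=Z/(4Z^0)\in[1/8,1/2]$. Summing over the trials, Race follows $k$ with probability at least

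$$(1-\epsilon)\,s\,\pi(k)\sum_{c=0}^{m-1}(1-s)^c\ge\big(1-\epsilon-(7/8)^m\big)\pi(k).$$

The expected total variation distance is thus at most $4en2^{-m}+(7/8)^m\le1/T$. ∎

## F PROOF OF LEMMA 4.5

Let $M=\mathcal M_\zeta(L)$ and $x_k=\zeta(L_k-M)$, so that $\sum_kp_ke^{-x_k}=1$. Let $f(z)=-\ln\frac{1+e^{-z}}2$. This function is concave, increasing and $1$-Lipschitz, and $f(z)\le\min\{z/2,\ln2\}$.

Condition on the whole run of Tilt, and let $L_{\rm Tilt}$ be the total loss of its current arm. Zeroing its probe slots only lowers the experts' totals. Lemma 4.4 therefore bounds the expected loss outside the probes by

$$M+\frac1\zeta f\big(\zeta(L_{\rm Tilt}-M)\big)+\Big(n\zeta+\frac1T\Big)h.$$

Put $u=\zeta\psi(L_i-L_{i'})/28\le1/28$. By Jensen's inequality and Lemma 4.1, the expectation of the middle term given $(i,i')$ is at most

$$\frac1\zeta f\Big(\frac{x_i+x_{i'}}2-u\Big)+\lambda h.$$

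Define $\chi(x)=4(1-e^{-x/4})-\frac12(1-e^{-x})$. We claim that, for all real $x$ and $x'$,

$$f\Big(\frac{x+x'}2-u\Big)\le\frac{\chi(x)+\chi(x')}2-\frac u2. \tag{12}$$

With $y=e^{-x/4}$, we have $\chi=\frac72-4y+\frac12y^4\ge\frac72-3\cdot2^{1/3}>-0.3$. The function $\chi-x/2=\chi+2\ln y$ has derivative $2(y-1)(y^3+y^2+y-1)/y$ in $y$. It therefore first increases, then decreases to the value $0$ at $y=1$, and then increases again. It is positive at $y=1/e$. Hence $\chi(x)\ge x/2$ for $x\le4$. Since $\chi$ increases on $x\ge0$, we also have $\chi(x)\ge2$ for $x\ge4$.

If $x,x'\le4$, then (12) follows from $f(z)\le z/2$. Otherwise its right side exceeds $0.85-1/56>\ln2$. This proves the claim.

Now average (12) over $(i,i')\sim p\times p$. We have $\mathbb Eu/2=\zeta\Psi(L)/56$, and

$$\sum_kp_k\chi(x_k)=4\Big(1-\sum_kp_ke^{-x_k/4}\Big)\le-4\ln\sum_kp_ke^{-x_k/4}=\zeta\big(\mathcal M_{\zeta/4}(L)-M\big).$$

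Substituting these two expressions proves the lemma. ∎

## G PROOF OF LEMMA 4.6

Since $4^J\le4T$, we have $J+1\le2\Lambda$. The task probabilities sum to at most

$$\sum_{j=0}^J(4^j\phi K+1)\cdot4m\,4^{-j}\lambda^2h=O\big(\Lambda^2(1+K\phi)\lambda^2h\big).$$

**Unbiasedness.** The sets $\mathcal K_j$ are nested, $\mathcal K_J$ contains every arm, and $\Pr(k\in\mathcal K_j)=K_j/K$. The law of $y_{j,k}$ is the same for all permutations with $k\in\mathcal K_j$. The expectation of $\hat r_k$ therefore telescopes to $r_k$.

**A good event.** Let $E$ be the event that $|\tilde r_{j,k}-r_k|\le s_j$ for all tasks, including the simulated ones. Each such error is a sum of independent centered terms, bounded by $2/\rho_j$ and of total variance at most $h/\rho_j$. Since $s_j<h$, Bernstein's inequality bounds each failure probability by $2\exp(-\rho_js_j^2/(4h))=2e^{-m}$. Thus $\Pr(E^c)\le6\Lambda Te^{-m}$.

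We always have $|y_{j,k}|,|y'_k|\le T^2$, and hence $|\xi_k|\le24\Lambda T^3$. Consequently,

$$\mathbb E\big[\max_k|\xi_k|\,\mathbf 1_{E^c}\big]\le1/T. \tag{13}$$

**Errors on $E$.** On $E$, we have $|y_{j,k}-r_k|\le3s_j$, and $y_{j,k}=0$ whenever $|r_k|\le s_j$. The same holds for $y'_k$ with $j=0$.

If $|r_k|\le s_0$, then $\xi_k=(q/\phi-1)r_k$ on $E$. This is at most $R$ in absolute value, and its second moment is at most $r_k^2/\phi=R\psi(r_k)$.

If $|r_k|>s_0$, then $\psi(r_k)=s_0$, and on $E$

$$|\xi_k|\le\frac{3s_0q}\phi+\sum_{j=0}^J9s_j\frac K{K_j}\mathbf 1\{k\in\mathcal K_j\}.$$

Because $s_jK/K_j\le2^{-j}R$, the right side is at most $21R$. Because $s_j^2K/K_j\le s_0^2/\phi=Rs_0$, its $L^2$ norm is at most $12(J+1)\sqrt{Rs_0}$.

In both cases, therefore,

$$|\xi_k|\mathbf 1_E\le21R,\qquad\mathbb E[\xi_k^2\mathbf 1_E]\le576\Lambda^2R\,\psi(r_k).$$

**Conclusion.** By (13), replacing $\xi_k$ with $\xi_k\mathbf 1_E$ changes the left side of the lemma's inequality by at most $1/T$. Also $\mathbb E[\xi_k\mathbf 1_E]\le1/T$, since $\xi_k$ has mean zero. As $42\eta R\le1$, we may apply $e^x\le1+x+x^2$ to obtain

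$$\mathbb E\Big[\frac1{2\eta}\ln\sum_kp_ke^{2\eta\xi_k}\Big]\le\frac2T+1152\,\Lambda^2R\,\eta\sum_kp_k\psi(r_k).$$

Finally, $1152\,\Lambda^2R\,\eta=1152/2^{16}<1/56$. ∎
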